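# Equilibrium programming using steep Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flåm and Antipin solve equilibrium problems on a compact convex set by alternating a predicting and a correcting proximal step. Their convergence theorem requires that all equilibria satisfy a Minty inequality and that the Bregman kernel have a Lipschitz gradient, which excludes the entropy. We retain the Minty inequality and admit continuous, strictly convex kernels whose gradient may blow up at the boundary. At stage $k$ the feasible set is contracted by a factor $1-\delta_k$, with $\delta_k$ decreasing to zero. For smooth data, a strongly convex kernel, small nonincreasing step sizes $\alpha_k$ and suitably summable errors, the whole sequence converges if $\sum\alpha_k\delta_k<\infty$ and $\sum(\alpha_k/L_k)^2=\infty$. Here $L_k$ bounds the Bregman distance to points of the contracted set, and that distance must be continuous along the diagonal. An anchored version dispenses with this continuity when $k(\alpha_k/L_k)^2\to\infty$, and covers the matrix entropy. For constant steps and kernels built from quadratic terms and entropy or power terms, both series conditions are necessary.

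*Keywords:* Equilibrium problems; Variational inequalities; Minty condition; Extragradient method; Bregman distances; Entropy

## 1. Introduction

Many games and variational inequalities ask for a point $x^*$ such that

$$x^*\in\operatorname{argmin}\{F(x^*,x)\mid x\in X\}.\tag{1.1}$$

Throughout, $X\subset\mathbb R^n$ is compact and convex, with diameter $R>0$ in some norm $\|\cdot\|$. The function $F:X\times X\to\mathbb R$ is convex in its second argument, and

$$f(x,y):=F(x,y)-F(x,x)$$

is upper semicontinuous in $x$. The continuity assumptions of Flåm and Antipin [7] imply this. Solutions of (1.1) are called *equilibria*, and $S$ denotes their set.

**Proposition 1.1** (Existence). *$S$ is nonempty and closed.*

**Proof.** By Ky Fan's inequality [6], if $f$ is upper semicontinuous in $x$, convex in $y$ and zero on the diagonal of a compact convex set, then some $x$ satisfies $f(x,y)\ge0$ for all $y$. Each of these constraints defines a closed set. □

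**Definition 1.2.** A point $z\in X$ is a *Minty point* if

$$F(x,z)\le F(x,x)\quad\text{for all }x\in X.\tag{1.2}$$

As in [7], problem (1.1) is *monotone* if every equilibrium is a Minty point.

When $F(x,y)=\langle m(x),y-x\rangle$, this is much weaker than monotonicity of the operator $m$. In game theory it is known as variational stability.

A *kernel* is a continuous, strictly convex function $\psi:X\to\mathbb R$, differentiable on a convex set $X^\circ$ with $\operatorname{ri}X\subset X^\circ\subset X$. Derivatives are taken along directions pointing into $X$. The Bregman distance is

$$D(u,x):=\psi(u)-\psi(x)-\langle\psi'(x),u-x\rangle,\qquad u\in X,\ x\in X^\circ .$$

The main result of [7], Theorem 4.5 there, says that a two-step method of extragradient type [12] converges on smooth monotone problems. It requires step sizes bounded away from zero and a Lipschitz gradient $\psi'$. Thus it does not apply to *steep* kernels such as the entropy, whose gradient is unbounded near the boundary.

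Later work has lifted this restriction only in part. Nemirovski [14] obtains rates for averaged iterates and monotone operators. The gap estimates of Dang and Lan [5] under Minty-type conditions use a Lipschitz $\psi'$. Mertikopoulos et al. [13] state convergence of the iterates for coherent saddle problems, but their argument does not cover the entropy, as Orabona [16] points out. The general theorem of Hsieh et al. [10] requires strict variational stability or a kernel subdifferentiable on all of $X$. The closest result we know is Orabona's [16]: optimistic multiplicative weights converge on smooth convex-concave saddle problems over simplices. His boundary argument uses monotonicity of the gradient field, which (1.2) does not supply. Search procedures [2,11] avoid smoothness but rely on Euclidean projections. One can also replace the entropy by a shifted, regular kernel, as in [14], at the price of changing the distance permanently.

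Our aim is to keep both hypothesis (1.2) and the steep kernel. Fix $x^0\in X^\circ$ and put

$$X(\delta):=(1-\delta)X+\delta x^0,\qquad L(\delta):=1+\sup\{D(u,x)\mid u\in X,\ x\in X(\delta)\cap X^\circ\}.$$

If $x^0\in\operatorname{ri}X$ and $\delta>0$, then $L(\delta)$ is finite. We take the steps of stage $k$ in $X(\delta_k)$, with $\delta_k$ decreasing to zero. Suppose $\psi$ is strongly convex and, as in [7],

$$x^k\in X^\circ,\ x^k\to x\quad\Rightarrow\quad D(x,x^k)\to0.\tag{1.3}$$

Then, for smooth monotone problems, small nonincreasing step sizes $\alpha_k$ and sufficiently accurate steps, the iterates converge provided

$$\sum_k\alpha_k\delta_k<+\infty\qquad\text{and}\qquad\sum_k\Big(\frac{\alpha_k}{L(\delta_k)}\Big)^2=+\infty.\tag{1.4}$$

This is a case of Theorem 4.5 below, which contains the theorem of [7] and also allows Hölder continuous data. Theorem 4.6 removes (1.3) by anchoring, under a somewhat stronger divergence condition. Theorem 5.1 shows that, for constant steps and kernels combining quadratic terms with entropy or power terms, both parts of (1.4) are necessary. So the contraction can neither be omitted nor withdrawn too quickly.

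Several devices are borrowed. Mixing with an interior point goes back to Herbster and Warmuth [9], anchoring to Halpern [8], and the use of slack in a smoothness inequality to Nesterov [15]. The harm done by the long memory of entropic methods is studied in [3]. What we add is the comparison of time scales behind (1.4), and the proof that it is exact.

Section 2 lists kernels, Section 3 states the algorithm, Section 4 proves convergence, and Section 5 proves necessity.

## 2. Examples

Every kernel has a *modulus*: a convex function $\sigma:[0,\infty)\to[0,\infty)$, vanishing only at $0$, with

$$D(u,x)\ge\sigma(\|u-x\|).\tag{2.1}$$

Indeed, $D(u,x)\ge\psi(u)+\psi(x)-2\psi((u+x)/2)$. Let $\sigma_0(t)$ be the minimum of the right side over $\|u-x\|\ge\min\{t,R\}$. It is nondecreasing, and positive for $t>0$, so $\sigma(t)=R^{-1}\int_0^t\sigma_0$ will do. For a strongly convex kernel we take $\sigma$ quadratic.

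*Regular kernels.* If $\psi'$ is Lipschitz on $X$, then $L(0)<+\infty$ and (1.3) holds. No contraction is needed.

*The entropy.* Let $X$ be the unit simplex with the $\ell_1$ norm, $x^0$ its barycenter, and $\psi(x)=\sum_jx_j\log x_j$. Then $\sigma(t)=t^2/2$ by Pinsker's inequality, and $L(\delta)\le1+\log(n/\delta)$. Condition (1.3) holds, and $D(u,\cdot)$ is convex.

*Power kernels.* For $t\in[0,1]$ let

$$h_1(t):=t\log t,\qquad h_q(t):=-\frac{t^q}{q(1-q)}\quad(0<q<1).\tag{2.2}$$

Since $h_q''(t)=t^{q-2}\ge1$, the kernel $\sum_jh_q(x_j)$ is strongly convex on a unit cube. It satisfies (1.3), because $th_q'(t)\to0$ as $t\downarrow0$. For $q<1$ and interior $x^0$ we have $L(\delta)=O(\delta^{q-1})$.

*The matrix entropy.* Let $X$ consist of the positive semidefinite $N\times N$ matrices of unit trace, with the trace norm, $x^0=I/N$ and $\psi(x)=\operatorname{tr}(x\log x)$. Again $\sigma(t)=t^2/2$, $L(\delta)\le1+\log(N/\delta)$, and $D(u,\cdot)$ is convex. But (1.3) fails. For $N=2$, let $u$ have rank one, and let $x^k$ have smallest eigenvalue $e^{-k^3}$ and leading eigenvector at angle $1/k$ to the range of $u$. Then $x^k\to u$, whereas $D(u,x^k)\to+\infty$. Without (1.3), Bregman iterates can fail to converge even in convex minimization [1].

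## 3. The algorithm

**Algorithm.** Start at $x^0$. At stage $k=0,1,\dots$ put

$$X_k:=X(\delta_k),\qquad P_k(x):=(1-\beta_k)D(x,x^k)+\beta_kD(x,x^0),$$

and choose, within $X^\circ$, a **prediction** and an **update**:

$$x^{k+}\in\varepsilon_k\text{-}\operatorname{argmin}\{\alpha_kF(x^k,x)+P_k(x)\mid x\in X_k\},\tag{3.1}$$

$$x^{k+1}\in\varepsilon_k\text{-}\operatorname{argmin}\{\alpha_kF(x^{k+},x)+P_k(x)\mid x\in X_k\}.\tag{3.2}$$

With $\delta_k=\beta_k=0$ this is the method of [7]. The parameters play the following roles.

- The *margins* $\delta_k\in[0,1/2]$ are nonincreasing. Hence the sets $X_k$ increase, and $x^k\in X_k$. In Section 4 we assume
$$\delta_k\to0,\qquad\sum_k\alpha_k\delta_k<+\infty.\tag{3.3}$$

- The *step sizes* $\alpha_k$ are positive and may tend to zero. They enter the convergence criteria through the nonincreasing sequence
$$a_k:=\min\{1,\alpha_0,\dots,\alpha_k\}/L(\delta_k)\le1.$$

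- The *anchoring weights* $\beta_k\in[0,1)$ vanish except in Theorem 4.6 and its corollary.

- The *tolerances* $\varepsilon_k\ge0$ refer to objective values. Let $H_k\ge1$ satisfy $D(u,x)\le H_k\|u-x\|^2/2$ for $u\in X_k$ and $x\in X_k\cap X^\circ$. A Lipschitz constant of $\psi'$ on $X_k$ suffices. We require
$$\sum_k(H_k\varepsilon_k)^{1/2}<+\infty.\tag{3.4}$$
If $\varepsilon_k=0$, no finite $H_k$ is needed and the term counts as zero.

- When $D(u,\cdot)$ is convex and $\sum\delta_k<+\infty$, the following *mixing variant* is also allowed. Solve (3.1) and (3.2) exactly over $X$, obtaining $x^{k+}$ and $\hat x^{k+1}$ in $X^\circ$, and set
$$x^{k+1}:=(1-\delta_k)\hat x^{k+1}+\delta_kx^0.\tag{3.5}$$
For the entropy and $F(x,y)=\langle m(x),y-x\rangle$, this preserves the usual multiplicative formulas.

## 4. Convergence

The first lemma is an inexact form of the three-point inequality [4,7].

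**Lemma 4.1.** *Let $Y\subset X$ be convex and $\varphi=g+\psi$, with $g:Y\to\mathbb R$ convex. Suppose $x^+\in Y\cap X^\circ$ minimizes $\varphi$ over $Y$ up to $\varepsilon$. If $\varepsilon>0$, suppose also that $D(u,x^+)\le H\|u-x^+\|^2/2$ on $Y$. Then, for all $u\in Y$,*

$$\varphi(u)\ge\varphi(x^+)+D(u,x^+)-\varepsilon-R(2H\varepsilon)^{1/2}.$$

**Proof.** Put $u_t=x^++t(u-x^+)$ with $0<t\le1$. Convexity of $g$ gives

$$-\varepsilon\le\varphi(u_t)-\varphi(x^+)\le t\{\varphi(u)-\varphi(x^+)-D(u,x^+)\}+D(u_t,x^+).$$

Divide by $t$. If $\varepsilon=0$, let $t\downarrow0$. Otherwise use $D(u_t,x^+)\le Ht^2R^2/2$ and take $t=\min\{1,(2\varepsilon/H)^{1/2}/R\}$. □

**Hypothesis on smoothness.** There are numbers $\Lambda_k,\tau_k\ge0$ and $\kappa>0$ such that, for all $x,y,z\in X^\circ$ and all $k$,

$$f(x,z)-f(x,y)-f(y,z)\le\Lambda_k\{D(y,x)+D(z,y)\}+\tau_k,\tag{4.1}$$

where $\alpha_k\Lambda_k+\beta_k\le1-\kappa$ and $\sum_k\alpha_k\tau_k<+\infty$.

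The hypothesis of [7] bounds the left side of (4.1) by $2\Lambda\{D(y,x)D(z,y)\}^{1/2}$. It therefore gives (4.1) with $\Lambda_k=\Lambda$ and $\tau_k=0$.

*For the rest of this section we assume* (3.3), (3.4) *and the hypothesis on smoothness.* Write

$$d_k:=\|x^{k+}-x^k\|+\|x^{k+1}-x^{k+}\|.$$

**Lemma 4.2.** *There is a summable sequence $e_k\ge0$ such that, for all $u\in X_k$,*

$$\begin{aligned}D(u,x^{k+1})\le{}&(1-\beta_k)D(u,x^k)+\beta_k\{D(u,x^0)-D(x^{k+},x^0)\}\\&+\alpha_kf(x^{k+},u)-2\kappa\sigma(d_k/2)+e_k.\end{aligned}\tag{4.2}$$

*This also holds for the mixing variant.*

**Proof.** Write $x,y,z$ for $x^k,x^{k+},x^{k+1}$, and put $c_k=\varepsilon_k+R(2H_k\varepsilon_k)^{1/2}$. Since $P_k-\psi$ is affine, Lemma 4.1 applies to both steps:

$$\begin{aligned}\alpha_kf(y,u)+P_k(u)&\ge\alpha_kf(y,z)+P_k(z)+D(u,z)-c_k,\\ \alpha_kf(x,z)+P_k(z)&\ge\alpha_kf(x,y)+P_k(y)+D(z,y)-c_k.\end{aligned}$$

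Adding these and using (4.1), we get

$$D(u,z)\le P_k(u)-P_k(y)+\alpha_kf(y,u)-D(z,y)+\alpha_k\Lambda_k\{D(y,x)+D(z,y)\}+\alpha_k\tau_k+2c_k.$$

Insert the definition of $P_k$. Both $D(y,x)$ and $D(z,y)$ then have coefficient at most $-\kappa$, and their sum is at least $2\sigma(d_k/2)$ by (2.1). This proves (4.2) with $e_k=\alpha_k\tau_k+2c_k$.

In the mixing variant the same argument applies to $z=\hat x^{k+1}$, with $c_k=0$. By convexity, $D(u,x^{k+1})\le D(u,z)+\delta_kD(u,x^0)$. Moreover, replacing $z$ by $x^{k+1}$ changes $d_k$ by at most $\delta_kR$, and $\sigma$ is Lipschitz on bounded sets. So it suffices to add a fixed multiple of $\delta_k$ to $e_k$. □

By upper semicontinuity, $C:=\max\{0,\sup_xf(x,x^0)\}$ is finite. Convexity gives

$$f(x,(1-\delta)u+\delta x^0)\le(1-\delta)f(x,u)+\delta C.\tag{4.3}$$

A Minty point need not belong to $X_k$. The next lemma compensates for this.

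**Lemma 4.3.** *Let $z$ be a Minty point, $\eta_k:=\delta_k/(1-\delta_k)$, and*

$$V_k:=D(z,x^k)+\eta_kD(x^0,x^k).$$

*Then, with the summable sequence $e_k':=2e_k+2C\alpha_k\delta_k$,*

$$V_{k+1}\le(1-\beta_k)V_k+\beta_k\{D(z,x^0)-D(x^{k+},x^0)\}-2\kappa\sigma(d_k/2)+e_k'.\tag{4.4}$$

*Moreover, $\eta_kD(x^0,x^k)\to0$.*

**Proof.** Use (4.2) with $u=(1-\delta_k)z+\delta_kx^0$. By (1.2) and (4.3), $f(x^{k+},u)\le\delta_kC$. Also

$$D(u,x)=(1-\delta_k)D(z,x)+\delta_kD(x^0,x)-J_k,$$

where $J_k$ does not depend on $x$ and therefore cancels in (4.2). Divide by $1-\delta_k\in[1/2,1]$ and use $\eta_{k+1}\le\eta_k$ to obtain (4.4).

For the last claim write $x^k=(1-\delta_k)v+\delta_kx^0$ with $v\in X$. Then $v-x^k=\eta_k(x^k-x^0)$, so

$$\eta_kD(x^0,x^k)=\eta_k\{\psi(x^0)-\psi(x^k)\}+\langle\psi'(x^k),v-x^k\rangle\le\eta_k\{\psi(x^0)-\psi(x^k)\}+\psi(v)-\psi(x^k).$$

The right side tends to zero, since $\|v-x^k\|\le\delta_kR$ and $\psi$ is uniformly continuous. □

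With a steep kernel, one short step does not show that the current point is nearly an equilibrium. A long enough run of short steps does. By a *block* we mean a finite set of consecutive stages.

**Lemma 4.4.** *For every $\omega>0$ there is an integer $K\ge1$ with the following property. If a block $I$ begins at stage $p\ge K$ and satisfies*

$$\sum_I\alpha_k\ge KL(\delta_p),\qquad\sum_I\beta_k\le1,\qquad\sum_Id_k\le1/K,\tag{4.5}$$

*then $x^k$ and $x^{k+}$ lie within distance $\omega$ of $S$ for all $k\in I$.*

**Proof.** Otherwise there is an offending block for every $K$. The points of that block form a set of diameter at most $1/K$. Along a subsequence these sets shrink to a point $\bar x\notin S$.

Fix $u\in X$ and let $u_p=(1-\delta_p)u+\delta_px^0$. This point belongs to $X_k$ for all $k\ge p$. Both $D(u_p,x^p)$ and $D(u_p,x^0)$ are at most $L(\delta_p)$. Summing (4.2) over $I$ and discarding nonpositive terms gives

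$$0\le2L(\delta_p)+\sum_Ie_k+\sum_I\alpha_kf(x^{k+},u_p).\tag{4.6}$$

Hence some $k\in I$ satisfies $f(x^{k+},u_p)\ge-(2+\sum_je_j)/K$. Let $K\to\infty$ along the subsequence. By (4.3), $\delta_p\to0$ and upper semicontinuity, $f(\bar x,u)\ge0$. As $u$ was arbitrary, $\bar x\in S$, a contradiction. □

We come to the main result.

**Theorem 4.5** (Convergence with steep kernels). *Suppose problem* (1.1) *is monotone,* (1.3) *holds, $\beta_k=0$, and*

$$\sum_k\sigma(ca_k)=+\infty\quad\text{for every }c>0.\tag{4.7}$$

*Then $\{x^k\}$ and $\{x^{k+}\}$ converge to one and the same equilibrium. For a strongly convex kernel,* (4.7) *reads $\sum_ka_k^2=+\infty$.*

**Proof.** By (4.4) and the summability of $e'_k$, the sequence $V_k$ converges for every $z\in S$, and

$$\sum_k\sigma(d_k/2)<+\infty.\tag{4.8}$$

Fix $\omega>0$ and take $K$ from Lemma 4.4. Since $\sigma(ca_k)\le a_k\sigma(c)$, condition (4.7) implies $\sum a_k=+\infty$. We can therefore divide the stages into successive blocks, each with

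$$K\le\sum_Ia_k\le K+1.$$

Since $\alpha_k\ge a_kL(\delta_k)$ and $L(\delta_k)$ is nondecreasing, each block satisfies the first inequality in (4.5). We claim that infinitely many satisfy the last one.

Consider a block $I$ of length $l$ with $\sum_Id_k>1/K$. Jensen's inequality gives

$$\sum_I\sigma(d_k/2)\ge l\,\sigma\Big(\frac1{2Kl}\Big).$$

Let $I'$ be the next block and $c:=1/(2K(K+1))$. As $\{a_k\}$ is nonincreasing, every $j\in I'$ has $a_j\le(K+1)/l$, that is, $ca_j\le1/(2Kl)$. Convexity of $\sigma$ and $\sigma(0)=0$ then yield

$$\sum_{I'}\sigma(ca_j)\le\sum_{I'}\frac{a_jl}{K+1}\,\sigma\Big(\frac1{2Kl}\Big)\le l\,\sigma\Big(\frac1{2Kl}\Big)\le\sum_I\sigma(d_k/2).$$

If this applied to all but finitely many blocks, (4.8) would contradict (4.7). The claim follows.

By Lemma 4.4, $x^k$ comes within $\omega$ of $S$ infinitely often. Since $\omega$ was arbitrary, some subsequence converges to an equilibrium $x^*$. Take $z=x^*$ in Lemma 4.3. Along that subsequence $V_k\to0$, by (1.3) and the last assertion of the lemma. Because $V_k$ converges, its limit is zero, and (2.1) gives $x^k\to x^*$. Finally, $d_k\to0$ by (4.8). □

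To recover Theorem 4.5 of [7], take $\delta_k=\tau_k=0$ and a regular kernel. Then $H_k$ can be taken constant and $a_k$ is bounded away from zero, so (4.7) is automatic.

Anchoring removes the need for (1.3). It also reduces the monotonicity requirement to a single equilibrium.

**Theorem 4.6** (Convergence with anchoring). *Suppose some minimizer $x^*$ of $D(\cdot,x^0)$ over $S$ is a Minty point. Let $\beta_k=1/(k+k_0)$ with $k_0\ge2$, and suppose*

$$k\,\sigma(ca_k)\to+\infty\quad\text{for every }c>0.\tag{4.9}$$

*Then $x^k\to x^*$, $x^{k+}\to x^*$ and $D(x^*,x^k)\to0$.*

**Proof.** Take $z=x^*$ in (4.4), multiply by $k+k_0$, and sum over $k<N$. Kronecker's lemma gives $\sum_{k<N}(k+k_0)e_k'=o(N)$, so

$$(N+k_0-1)V_N+2\kappa\sum_{k<N}(k+k_0)\sigma(d_k/2)\le\sum_{k<N}\{D(x^*,x^0)-D(x^{k+},x^0)\}+o(N).\tag{4.10}$$

The right side is $O(N)$. Hence, for fixed $\theta\in(0,1)$, the sum of $\sigma(d_k/2)$ over $\theta N\le k<N$ is bounded uniformly in $N$.

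Fix $\omega>0$, and let $K$ and $c$ be as in the previous proof. Put $l=\lceil K/a_N\rceil\le(K+1)/a_N$. By (4.9), $Na_N\to+\infty$, so $l=o(N)$. Divide the stages $\theta N\le k<N$ into blocks of length $l$, with fewer than $l$ stages left over. For large $N$, every block begins after stage $K$ and satisfies the first two inequalities in (4.5).

A block violating the third has

$$\sum_I\sigma(d_k/2)\ge l\,\sigma(1/(2Kl))\ge l\,\sigma(ca_N).$$

Such blocks therefore contain $O(1/\sigma(ca_N))=o(N)$ stages altogether. By Lemma 4.4, all but $\theta N+o(N)$ of the predictions $x^{k+}$ with $k<N$ lie within $\omega$ of $S$.

The function $D(\cdot,x^0)$ is uniformly continuous, and $x^*$ minimizes it over $S$. Since $\theta$ and $\omega$ were arbitrary, the right side of (4.10) is at most $o(N)$. Thus $V_N\to0$, and $x^N\to x^*$. Returning to (4.4), we also get $d_k\to0$. □

**Corollary 4.7** (Entropies). *Let $X$, $\psi$ and $x^0$ be those of the entropy or matrix entropy example. Suppose the problem is monotone, with $F(x,y)=\langle m(x),y-x\rangle$. Take $\delta_k=(k+2)^{-2}$, and use exact steps or the mixing variant. Assume either that*

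(a) *$m$ is $\Lambda$-Lipschitz into the dual norm and $\alpha_k=\alpha<1/\Lambda$; or that*

(b) *$m$ is Hölder continuous with some exponent $\nu\in(0,1)$ and $\alpha_k=(k+2)^{-1/2}\log^2(k+2)$.*

*On the simplex, with $\beta_k=0$, the iterates converge to an equilibrium. On either set, with $\beta_k=1/(k+k_0)$ and $k_0$ large enough, they converge to the equilibrium of maximal entropy.*

**Proof.** The left side of (4.1) equals $\langle m(x)-m(y),z-y\rangle$. Put $r^2=\|y-x\|^2+\|z-y\|^2$, so that $D(y,x)+D(z,y)\ge r^2/2$.

In case (a), inequality (4.1) holds with $\Lambda_k=\Lambda$ and $\tau_k=0$. In case (b), its left side is at most $Gr^{1+\nu}$ for some $G$. Take $\Lambda_k=1/(2\alpha_k)$ and $\tau_k=\max_{r\ge0}\{Gr^{1+\nu}-\Lambda_kr^2/2\}$. Then $\alpha_k\tau_k=O(\alpha_k^{2/(1-\nu)})$, which is summable.

In both cases $L(\delta_k)=O(\log k)$, so $ka_k^2\to+\infty$. Apply Theorems 4.5 and 4.6. □

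The block argument also gives a rate for the best iterate, and for this one Minty point is enough.

**Proposition 4.8.** *Let $\alpha_k=\alpha$, $\beta_k=0$ and $\sigma(t)=t^2/2$. Suppose there is a Minty point $z$, and that every $f(\cdot,u)$ is $G$-Lipschitz. Put $B:=D(z,x^0)+\sum_ke_k'$. Then for every $N\ge1$ there is $p\in[N,2N)$ such that*

$$\sup_{u\in X}\{F(x^p,x^p)-F(x^p,u)\}\le\Big\{\frac{2(L(\delta_{2N})+2B)}{\alpha}+2G\Big(\frac{8B}\kappa\Big)^{1/2}\Big\}N^{-1/4}.$$

**Proof.** By (4.4), $\sum d_k^2\le4B/\kappa$. Let $l=\lceil N^{1/4}\rceil$. The range $[N,2N)$ contains at least $N/(2l)$ disjoint blocks of length $l$. By the Cauchy–Schwarz inequality, one of them, beginning at $p$ say, has $\sum_Id_k\le l(8B/(\kappa N))^{1/2}$.

Fix $u\in X$. As in (4.6), now without anchoring, some $k\in I$ satisfies $f(x^{k+},u_p)\ge-(L(\delta_{2N})+B)/(\alpha l)$. Since $\alpha CN\delta_p\le B$, inequality (4.3) gives $f(x^{k+},u)\ge-2(L(\delta_{2N})+2B)/(\alpha l)$. Passing from $x^{k+}$ to $x^p$ costs at most $G\sum_Id_k$. □

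## 5. Necessity

Fix $q\in(0,1]$, let $h=h_q$ be as in (2.2), and define the *depth*

$$\ell(t):=h'(1)-h'(t),\qquad\ell(0):=+\infty.$$

Thus $\ell(t)=\log(1/t)$ for $q=1$, and $\ell(t)=(t^{q-1}-1)/(1-q)$ otherwise. Given $\alpha>0$, call a problem *admissible* if:

- $X=Y\times[0,1]^d$, where $Y$ is a convex body in some Euclidean space;
- $\psi(y,u)=\|y\|^2/2+\sum_jh(u_j)$;
- $F(x,x')=\langle m(x),x'-x\rangle$, where $m$ has a Euclidean Lipschitz constant $\Lambda<1/\alpha$;
- the problem is monotone in the sense of Definition 1.2.

**Theorem 5.1** (The exact range of margins). *Let $\alpha_k=\alpha$ and $\beta_k=\varepsilon_k=0$, and let $\{\delta_k\}\subset[0,1/2]$ be nonincreasing. Algorithm* (3.1), (3.2) *converges to an equilibrium for every admissible problem and every $x^0\in\operatorname{int}X$ if and only if*

$$\sum_k\delta_k<+\infty\qquad\text{and}\qquad\sum_k\ell(\delta_k)^{-2}=+\infty.\tag{5.1}$$

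The proof uses an elementary device. Given $b>0$ and a nondecreasing sequence $\lambda_k\in(0,+\infty]$ with $\lambda_0$ finite, define its *ramp of slope $b$* by

$$n_k:=\min_{j\le k}\{\lambda_j+b(k-j)\}.$$

Then $n_0=\lambda_0$ and $n_k=\min\{n_{k-1}+b,\lambda_k\}$, so the ramp is nondecreasing. Separate the indices with $n_k=\lambda_k$ from those with $n_k=n_{k-1}+b$. For any nonincreasing $\phi\ge0$ with $\phi(+\infty)=0$, this gives

$$\sum_k\phi(n_k)\le\sum_k\phi(\lambda_k)+b^{-1}\int_{\lambda_0}^\infty\phi.\tag{5.2}$$

**Proof of Theorem 5.1.** The kernel is strongly convex with modulus $t^2/2$ and satisfies (1.3). Also $L(\delta)=O(\ell(\delta))$ for $0<\delta\le1/2$. So (5.1) suffices, by Theorem 4.5.

For necessity we may rescale $m$ and assume $\alpha=1/20$. We identify $\mathbb R^2$ with $\mathbb C$. In both examples $X$ is a product, and the subproblems separate by factors.

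*Case 1: $\sum\delta_k=+\infty$.* Let $Y$ be the unit disc, $d=1$, and

$$m(\xi,u)=(u(i-1)\xi,\ 3).$$

This map is 2-Lipschitz. The equilibria are the points $(\xi^*,0)$. They are all Minty points, since $\langle m(\xi,u),(\xi-\xi^*,u)\rangle\ge u(3-2\sqrt2)\ge0$.

Start with $\xi^0\neq0$, and put $t_k=\alpha u^{k+}\ge\alpha\delta_ku^0$, so that $\sum t_k=+\infty$. With $\Pi_k$ the projection onto the contracted disc $Y_k$,

$$\xi^{k+}=\Pi_k(\xi^k+\alpha u^k(1-i)\xi^k),\qquad\xi^{k+1}=\Pi_k(\xi^k+t_k(1-i)\xi^{k+}).$$

Nonexpansiveness gives $|\xi^{k+1}-\xi^k|\le\alpha\sqrt2(1+\alpha\sqrt2)|\xi^k|$. Hence $\xi^k$ never vanishes.

Suppose $x^k\to(\bar\xi,0)$. Then $\delta_k\to0$ and $\xi^{k+}\to\bar\xi$. For $v\in Y_p$ and $k\ge p$,

$$|\xi^{k+1}-v|^2\le|\xi^k-v|^2+2t_k\langle(i-1)\xi^{k+},v-\xi^{k+1}\rangle.$$

Since $\sum t_k=+\infty$, we get $\langle(i-1)\bar\xi,v-\bar\xi\rangle\ge0$, first on every $Y_p$ and then on $Y$. Normal vectors to a disc are radial, so $\bar\xi=0$. The projections are then eventually inactive, and $\xi^{k+1}/\xi^k$ has real part $1+t_k$. Thus $|\xi^k|$ is eventually nondecreasing and positive, a contradiction.

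*Case 2: $\sum\delta_k<+\infty$ and $\sum\ell(\delta_k)^{-2}<+\infty$.* We build a problem whose iterates stay outside a circle centered at its unique equilibrium.

*The data.* Put $\lambda_0=\ell(1/2)$ and $\lambda_k=\ell(\delta_{k-1}/2)$ for $k\ge1$. Then $\sum\lambda_k^{-2}<+\infty$. Let $\{\mu_k\}$ be the ramp of $\{K\lambda_k\}$ with slope $\alpha/16$. By (5.2), we can fix $K\ge2$ so large that $\mu_0\ge2$ and $\sum\mu_k^{-2}\le1$. Note that $\mu_k\to+\infty$. The radii

$$\bar r_k:=1+\sum_{j\ge k}\mu_j^{-2}$$

lie in $(1,2]$ and decrease to $1$.

Define $\rho(r)=1-r$ on $[0,1]$ and $\rho(\bar r_k)=1/\mu_k$. Let $\rho$ be affine between successive radii and constant beyond $\bar r_0$. Its slope on $[\bar r_{k+1},\bar r_k]$ is $(\mu_{k+1}-\mu_k)\mu_k/\mu_{k+1}\le1$. So $\rho$ is 1-Lipschitz and vanishes only at $1$. On $[1,\infty)$ it is nondecreasing and at most $1/2$.

Let $\gamma=1/(8K)$, let $T\ge1$ be a constant to be chosen later, and put $\chi(s)=\min\{1,s/T\}$. On

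$$X=\{(\xi,s,u)\mid|\xi|\le8,\ 0\le s\le3T,\ u\in[0,1]^4\}$$

define $m$ by

$$\begin{aligned}m_\xi&=i\{\rho(|\xi|)+1-\chi(s)\}\xi,\\ m_s&=\frac{8\gamma}T\sum_ju_j+\max\{0,1-|\xi|\},\\ m_j&=\gamma\{\tfrac12+\chi(s)\operatorname{Re}(i^j\xi)\},\qquad j=1,\dots,4.\end{aligned}$$

The three parts have Lipschitz constants at most $13$, $2$ and $2$, so $\Lambda=15$ will do. The origin is a Minty point, because

$$\langle m(x),x\rangle=sm_s+\sum_ju_jm_j\ge8\gamma\{s/T-\chi(s)\}\sum_ju_j\ge0.$$

It is also the only equilibrium. Indeed, $m_\xi$ is orthogonal to $\xi$, so it vanishes at any equilibrium. If $\xi\ne0$, this forces $|\xi|=1$ and $s\ge T$. Then some $m_j$ is negative, whence $u_j=1$, $m_s>0$ and $s=0$, a contradiction. If $\xi=0$, then $m_s$ and all $m_j$ are positive, so $s=0$ and $u=0$. The problem is therefore admissible.

Start at $x^0=(\bar r_0,2T,\frac12,\frac12,\frac12,\frac12)$. The factors of $X_k$ contain the disc $|\xi|\le3$ and the interval $T\le s\le2T$, and each $u_j$ ranges over $[\delta_k/2,1-\delta_k/2]$. We first study the recursion for $(\xi,u)$ with $\chi$ replaced by $1$ and the constraint on $\xi$ ignored. This recursion does not involve $T$. At the end we verify that it is the true one.

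*The rotation.* Write $r_k=|\xi^k|$, $\rho_k=\rho(r_k)$ and $\rho_k^+=\rho(|\xi^{k+}|)$. Then

$$\xi^{k+}=(1-i\alpha\rho_k)\xi^k,\qquad\xi^{k+1}=\xi^k-i\alpha\rho_k^+\xi^{k+}=(1-\alpha^2\rho_k\rho_k^+-i\alpha\rho_k^+)\xi^k.\tag{5.3}$$

Suppose $\bar r_k\le r_k\le2$. Then $r_k\le|\xi^{k+}|\le r_k+\alpha^2\rho_k^2$, so $\rho_k\le\rho_k^+\le(1+\alpha^2)\rho_k$. Consequently

$$r_{k+1}^2/r_k^2=1-\alpha^2\rho_k^+\{2\rho_k-(1+\alpha^2\rho_k^2)\rho_k^+\}\le1,\qquad r_{k+1}\ge r_k(1-\alpha^2\rho_k\rho_k^+)\ge r_k-\rho_k^2.$$

The function $r-\rho(r)^2$ is nondecreasing on $[1,\infty)$, so $r_{k+1}\ge\bar r_k-\mu_k^{-2}=\bar r_{k+1}$. By induction, $r_k$ is nonincreasing and $\bar r_k\le r_k\le2$ for all $k$.

Since $|\xi^{k+}|$ is an increasing function of $r_k$, the numbers $1/\rho_k^+$ are nondecreasing. They are also at most $\mu_k$. By (5.3), $\alpha\xi^{k+}=i(\xi^{k+1}-\xi^k)/\rho_k^+$. Summation by parts therefore gives, for $p\le l$,

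$$\Big|\sum_{k=p}^{l-1}\alpha\xi^{k+}\Big|\le4\mu_l\le4K\lambda_p+\alpha(l-p)/4.\tag{5.4}$$

*The steep coordinates.* Fix $j$ and let $v_k=\ell(u_j^k)$. An update adds $\alpha m_j(x^{k+})$ to the depth and truncates the result to the feasible interval. Thus $v_0=\lambda_0$, $v_k\le\lambda_k$, and

$$v_{k+1}\ge\min\{v_k+\alpha m_j(x^{k+}),\ \lambda_{k+1}\}.$$

Iterating this inequality and using (5.4) with $4\gamma K=1/2$, we obtain

$$v_l\ge\min_{p\le l}\Big\{\lambda_p+\sum_{k=p}^{l-1}\alpha m_j(x^{k+})\Big\}\ge\min_{p\le l}\Big\{\frac{\lambda_p}2+\frac{\gamma\alpha}4(l-p)\Big\}.\tag{5.5}$$

Terms with $\lambda_p=+\infty$ are omitted. The last expression is a ramp of $\{\lambda_p/2\}$.

The inverse $w$ of $\ell$ is $e^{-v}$ for $q=1$, and $(1+(1-q)v)^{-1/(1-q)}$ otherwise. It is decreasing and integrable on $[0,\infty)$, and $|(\log w)'|\le1$. Moreover, $\sum w(\lambda_p/2)<+\infty$. For $q=1$ this follows from $e^{-\lambda/2}\le8\lambda^{-2}$. For $q<1$ it follows from $w(\lambda/2)\le2^{1/(1-q)}w(\lambda)$ and $\sum\delta_k<+\infty$. So (5.2) and (5.5) give a finite bound $U$, independent of $T$, with

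$$\sum_ku_j^k\le U\qquad(j=1,\dots,4).$$

A prediction lowers the depth by at most $\alpha|m_j(x^k)|\le1/2$, so $u_j^{k+}\le2u_j^k$.

*Conclusion.* Choose $T\ge1$ with $T^2\ge64\alpha\gamma U$. Since $|\xi^k|$ and $|\xi^{k+}|$ are at least $1$, each step of stage $k$ lowers $s$ from $s^k$ by at most $(16\alpha\gamma/T)\sum_ju_j^k$. The sum of these bounds over all stages is at most $64\alpha\gamma U/T\le T$. By induction, $s^k$ and $s^{k+}$ remain in $[T,2T]$, where $\chi=1$. Also $|\xi^k|,|\xi^{k+}|\le3$, so the constraint on $\xi$ is inactive. The recursion we studied is therefore the algorithm itself. It has $|\xi^k|\ge1$ for all $k$, while the only equilibrium is the origin. □

For the entropy, the margins $\delta_k=\frac12\exp(-k^p)$ with $p>0$ satisfy (5.1) exactly when $p\le1/2$. Zero margins never do, so the theorem of [7] does not extend verbatim to steep kernels. For power kernels, (5.1) becomes $\sum\delta_k<+\infty$ and $\sum\delta_k^{2(1-q)}=+\infty$. Suitable margins exist if and only if $q>1/2$.

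Necessity has been established only for the class of Theorem 5.1. Kernels that are infinite on the boundary, such as the logarithmic barrier, lie outside the present analysis.
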